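# M-Estimators with a Stable Limit: A Tail Criterion for Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a consistent M-estimator, with a positive definite Hessian and a score of possibly infinite variance, is asymptotically linear. We assume only local control of the Taylor remainder, at the scale of the estimator. A tail condition on one observation is then necessary. It is also sufficient if the remainders, divided by the squared distance to the parameter, form a VC subgraph class, or if their local envelopes have a logarithmic moment. If these envelopes are only uniformly integrable, the condition becomes sufficient when strengthened by a factor $\log\log\log n$, and this factor is sharp. In that case the linearization also holds, with no tail condition, outside a set of sample sizes of logarithmic density zero.

*AMS subject classifications:* primary 62F12; secondary 62E20, 60F05.

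*Key words and phrases:* M-estimators, stable distributions, VC classes, bracketing, weighted empirical processes.

## 1. INTRODUCTION

We look for the exact condition under which an M-estimator inherits the stable limit of its score. Let $X,X_1,X_2,\dots$ be i.i.d.r.v.'s with law $P$ on a space $S$, and let $P_n$ be the empirical measure. Given kernels $g_\theta:S\to\mathbb R$, $\theta\in\Theta\subset\mathbb R^d$, an M-estimator $\hat\theta_n$ nearly minimizes $P_ng_\theta$. We also treat approximate solutions of an equation $P_nh_\theta=0$. The true parameter is taken to be $0$, an interior point of $\Theta$, and we normalize $g_0=0$.

Suppose that $g_\theta=\theta'\phi+r_\theta$, that $Pg_\theta=\theta'V\theta+o(|\theta|^2)$, and that $Z_n:=a_n(P_n-P)\phi$ is tight. The question is whether

$$a_n\hat\theta_n+2^{-1}V^{-1}Z_n\xrightarrow{\Pr}0. \tag{1.1}$$

If so, a stable limit for $Z_n$ gives one for $a_n\hat\theta_n$.

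A proof of (1.1) has two parts. One shows that $r_\theta$ is negligible when $|\theta|$ is of order $a_n^{-1}$, and one excludes minima at all larger distances. For convex kernels the second part is automatic (see Hjort and Pollard, 1993; Brunel, 2025). Otherwise it is usually obtained from a bound at every distance, with a power to spare so that the bounds can be summed. This is the method of Kim and Pollard (1990) and van der Vaart and Wellner (1996, Theorem 3.2.5); see also Huber (1967) and Pollard (1985).

The closest work is that of Arcones (2000), who studied (1.1) for stable limits under VC conditions (his Theorem 4) and under bracketing conditions (his Theorem 8). Later work on heavy tails has concentrated on rates. Han and Wellner (2018) and Kuchibhotla and Patra (2022) relate the rate of least squares estimators to local envelopes, and Ding, Li and Xue (2025) give maximal inequalities without second moments. Sharp ratio limit theorems for bounded classes are due to Alexander (1987) and Giné and Koltchinskii (2006). We use the shells and local envelopes of this literature. We know of no earlier necessary and sufficient condition for the second part of the proof when the kernel is not convex.

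Our condition is that, for some $\delta>0$,

$$w_n(\delta):=n\Pr\{r_\theta(X)<-n|\theta|^2\ \text{ for some } a_n^{-1}\le|\theta|\le\delta\}\to0. \tag{W}$$

It is an analogue of the Kolmogorov–Feller condition for the weak law of large numbers. It says that no single observation can cancel the curvature of the criterion.

In Section 2, we assume the first part of the proof and show that (W) is necessary for (1.1). It is sufficient under a VC condition on $r_\theta/|\theta|^2$, or under a logarithmic moment condition. For other kernels with uniformly integrable local envelopes, we obtain a triple logarithmic condition, an integral test, and a result for almost all sample sizes.

In Sections 3 and 4, we verify the local assumption for VC classes and under bracketing. We also show that the envelope condition in Theorem 4 of Arcones (2000) forces any nondegenerate limit to be normal. Our VC theorem removes this restriction.

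In Section 5, we show that the triple logarithm and the integral test are sharp. In particular, (W) alone is not sufficient for every kernel. Section 6 contains an application to censored regression.

We write $\psi(y)=|y|\wedge y^2$, the function used by Klass (1980) and Arcones (2000). Splitting $f$ at $|f|=1$ gives

$$E|n(P_n-P)f|\le (nP\psi(f))^{1/2}+2nP\psi(f). \tag{1.2}$$

The letter $c$ stands for constants whose value is unimportant. We take $S$ to be a Borel subset of a Polish space and the kernels to be jointly Borel. Then suprema are universally measurable and measurable selections exist. The functions $\phi$ and $g_\theta$, for $\theta$ near $0$, are integrable.

## 2. LINEARIZATION OF M-ESTIMATORS OVER GENERAL KERNELS

Throughout, for some constant $C$,

$$0<a_n\uparrow\infty,\qquad a_n^2=O(n),\qquad a_{2n}\le Ca_n. \tag{2.1}$$

This is no restriction when $Z_n$ has a nondegenerate stable limit of index $1<\alpha\le2$. In that case $a_n$ is regularly varying of index $1-1/\alpha$, and is equivalent to a sequence satisfying (2.1). Put

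$$u_\theta=|\theta|^{-2}r_\theta,\qquad f_{n,t}=n^{-1}a_n^2\,r_{t/a_n},\qquad F_{n,M}=\sup_{|t|\le M}|f_{n,t}|.$$

We keep the labels of Arcones (2000) for the following conditions.

(A.1) $\hat\theta_n\xrightarrow{\Pr}0$ and $P_ng_{\hat\theta_n}\le\inf_\Theta P_ng_\theta+o_{\Pr}(a_n^{-2})$.

(A.2) $Pg_\theta=\theta'V\theta+o(|\theta|^2)$, with $V$ symmetric and positive definite.

(A.3) $Z_n=O_{\Pr}(1)$.

(A.4) $\sup_{|t|\le M}|n(P_n-P)f_{n,t}|\xrightarrow{\Pr}0$ for all $M$.

(A.7) $nP(F_{n,M}>\eta)\to0$ for all $M,\eta>0$.

(A.9) $\sup_{|t|\le M}nP\psi(f_{n,t})\to0$ for all $M$.

The last three involve only the scale $a_n^{-1}$. Arcones states (A.9) for each fixed $t$. We show in Section 3 that his VC theorem also needs it to be read uniformly.

For large integers $j$, define

$$m_j=\min\{n:a_n\ge2^j\},\qquad A_j=\{\theta:2^{-j}\le|\theta|<2^{1-j}\},$$

$$\xi_j=\sup_{\theta\in A_j}u_\theta^-,\qquad \zeta_j=\xi_jI(\xi_j>m_j),$$

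where $u^-=\max(-u,0)$. Thus $m_j$ is the sample size at which the shell $A_j$ has the scale of the estimator. By uniform integrability of the local envelopes we mean

$$\rho_j:=P\zeta_j\to0. \tag{U}$$

**THEOREM 1.** *Assume* (A.1)–(A.4) *and* (A.9).

(a) *If $a_n\hat\theta_n=O_{\Pr}(1)$, and in particular if* (1.1) *holds, then* (W) *holds.*

(b) *Suppose that one of the following holds:*

(i) *For some $\delta_0>0$, $\{u_\theta:0<|\theta|\le\delta_0\}$ is a VC subgraph class.*

(ii) *For some $\gamma>0$, $\ \limsup_jP[\xi_j(\log(\xi_j/m_j))^\gamma I(\xi_j>m_j)]<\infty$.*

*Then* (1.1) *holds if and only if* (W) *holds.*

**THEOREM 2.** *Assume* (A.1)–(A.4) *and* (A.9).

(a) *If* (U) *holds and $w_n(\delta)\log\log\log n\to0$ for some $\delta>0$, then* (1.1) *holds.*

(b) *If* (U) *holds, then* (1.1) *holds as $n\to\infty$ outside a nonrandom set $\mathcal N$ with $\sum_{n\in\mathcal N,\,n\le N}n^{-1}=o(\log N)$.*

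(c) *Let $T$ be a nonincreasing function such that, for all large $j$,*

$$m_jP(\xi_j>tm_j)\le T(t),\qquad t\ge1. \tag{2.2}$$

*If $\int_1^\infty T(t)\,dt<\infty$, then* (1.1) *holds.*

The proofs use three known facts.

(F1) Let $U_k$, $k\le n$, be the partial sums of i.i.d. bounded processes $Y_i$, with the supremum norm. Montgomery-Smith (1993) proved that $\Pr\{\max_k\|U_k\|>t\}\le9\Pr\{\|U_n\|>t/30\}$. If the left side is at most $1/32$, then $E\|U_n\|^2\le32E\max_i\|Y_i\|^2+32t^2$. This is Hoffmann-Jørgensen's inequality (Ledoux and Talagrand, 1991, Proposition 6.8). Hence, for a uniformly bounded triangular array with i.i.d. rows, $\|U_n\|\xrightarrow{\Pr}0$ implies $E\|U_n\|^2\to0$.

(F2) Call a class $\mathcal H$ *polynomial* for an envelope $\Phi$ if $N(\varepsilon\|\Phi\|_{L_2(Q)},\mathcal H,L_2(Q))\le A\varepsilon^{-v}$ for all $0<\varepsilon\le1$ and all finitely supported $Q$ with $Q\Phi^2>0$. Then $E\sup_{\mathcal H}|(P_n-P)h|\le c(A,v)(P\Phi^2/n)^{1/2}$. A VC subgraph class is polynomial for each of its envelopes, with constants depending only on its index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

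(F3) If $0\le y\le b$, then $\Pr\{P_ny\ge\eta\}\le(ePy/\eta)^{n\eta/b}$. This is Chernoff's bound.

By (2.1), $2^j\le a_{m_j}<C2^j$ for large $j$, and $m_{j+\ell}>2m_j$ when $2^\ell\ge C^2$. Thus the $m_j$ grow at least geometrically, and

$$\sum_{j:\,m_j\le n}(1+\log(n/m_j))^{-2}\le c,\qquad\sum_{j:\,m_j\le n}(m_j/n)^{1/2}\le c,\qquad \sum_{j:\,m_j\ge s}m_j^{-1}\le c/s. \tag{2.3}$$

The first lemma is a variant of Ottaviani's inequality.

**LEMMA 3.** *Let $\{f_t\}$ be a jointly Borel class with $E|n(P_n-P)f_t|\le b$ for all $t$, where $b>0$. Let $B=\{x:f_t(x)-Pf_t<-s\text{ for some }t\}$. Then*

$$\min(nP(B),1)\le7\Pr\{\inf_tn(P_n-P)f_t<4b-s\}.$$

*Proof.* We may assume that $p=P(B)>0$. For $x\in B$, select measurably an index $t(x)$ as in the definition of $B$. Let $k=\min(n,\lceil1/p\rceil)$, so that $\min(np,1)\le kp\le2$. Some $X_i$ with $i\le k$ lies in $B$ with probability at least $1-e^{-kp}\ge2kp/5$.

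Deleting one term from a sum of independent centered variables does not increase its $L_1$ norm. So, conditioning on $X_i$,

$$\Pr\Big\{X_i\in B,\ \sum_{l\ne i}\big(f_{t(X_i)}(X_l)-Pf_{t(X_i)}\big)>4b\Big\}\le p/4.$$

Hence the probability in the lemma is at least $(2/5-1/4)kp\ge kp/7$. ∎

For $\theta\in A_j$, put

$$\bar u_\theta=\max(-m_j,\min(u_\theta,m_j)),\qquad v_\theta=(u_\theta^--m_j)^+\le\zeta_j,$$

and let $\epsilon_j=\sup_{A_j}P|u_\theta-\bar u_\theta|$. Let $\Theta_n(\delta)=\{\theta:2a_n^{-1}\le|\theta|\le\delta\}$. We say that a process $\Delta_n(\theta)$ is *negligible* if, for each $\eta>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\Big\{\sup_{\Theta_n(\delta)}\Delta_n(\theta)>\eta\Big\}=0.$$

The set $\Theta_n(\delta)$ is covered by the shells $A_j$ with $j\ge j_1$ and $m_j\le n$, where $j_1=j_1(\delta)\to\infty$ as $\delta\to0$. We write $\sum'$ for a sum over these $j$.

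**LEMMA 4.** *Assume* (A.4) *and* (A.9). *Then:*

(a) (A.7) *holds, $\epsilon_j\to0$, and $m_jP(\xi_j>m_j)\to0$.*

(b) *For $\delta$ small enough, $E|(P_n-P)u_\theta|\le1$ for all $n$ and all $\theta\in\Theta_n(\delta)$.*

(c) *If $P_nv_\theta$ is negligible, then so is $-(P_n-P)u_\theta$. The same holds along any subsequence.*

*Proof.* By (1.2) and (A.9), $E|n(P_n-P)f_{n,t}|$ and $Pf_{n,t}$ tend to zero uniformly in $|t|\le M$. Lemma 3 for the classes $\{\pm f_{n,t}\}$, together with (A.4), gives (A.7).

If $\theta\in A_j$, $m=m_j$ and $t=a_m\theta$, then

$$u_\theta=m|t|^{-2}f_{m,t},\qquad1\le|t|\le2C. \tag{2.4}$$

So $\epsilon_j\le\sup_{|t|\le2C}mP\psi(f_{m,t})$ and $\xi_j\le mF_{m,2C}$. This proves (a).

Let $Y_j=\sup_{A_j}|(P_{m_j}-P)\bar u_\theta|$. By (A.7) and (2.4), with probability tending to one, $\bar u_\theta(X_i)=u_\theta(X_i)$ for all $i\le m_j$ and $\theta\in A_j$. Hence (A.4) and $\epsilon_j\to0$ give $Y_j\xrightarrow{\Pr}0$. The summands $(\bar u_\theta-P\bar u_\theta)/m_j$ are bounded by $2$, so (F1) gives $\sigma_j^2:=EY_j^2\to0$.

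For $n\ge m_j$, cut the sample into at most $2n/m_j$ blocks, all of size $m_j$ except possibly a shorter last one. Then $\sup_{A_j}|(P_n-P)\bar u_\theta|$ is at most $m_j/n$ times a sum of independent variables, one for each block. Each has second moment at most $\sigma_j^2$; for the last block, use Jensen's inequality. This upper bound therefore has mean at most $2\sigma_j$ and variance at most $2\sigma_j^2m_j/n$.

It follows that $E|(P_n-P)u_\theta|\le2\sigma_j+2\epsilon_j$, which gives (b). Also, once $\sup_{j\ge j_1}\sigma_j\le\eta/4$, Chebyshev's inequality and (2.3) give

$${\sum}'\Pr\Big\{\sup_{A_j}|(P_n-P)\bar u_\theta|>\eta\Big\}\le c\eta^{-2}\sup_{j\ge j_1}\sigma_j^2.$$

Thus $|(P_n-P)\bar u_\theta|$ is negligible. Part (c) now follows from

$$(P_n-P)u_\theta\ge(P_n-P)\bar u_\theta-\epsilon_j-P_nv_\theta,\qquad\theta\in A_j.\qquad ∎$$

**LEMMA 5.** *Assume* (A.4) *and* (A.9). *Then $P_nv_\theta$ is negligible under* (W) *and* (i), *under* (W) *and* (ii), *and under the additional hypotheses of Theorem* 2(a) *or* 2(c). *Under* (U), *it is negligible outside a set $\mathcal N$ as in Theorem* 2(b).

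*Proof.* Fix a large $j_0$ and let $W=\sup_{j\ge j_0}\zeta_j$. Suppose that (W) holds for some $\delta\ge2^{1-j_0}$, and put $w_n^*=\sup_{k\ge n}w_k(\delta)$. Separating the shells with $m_j\le n$ from the others, and using (2.3), we get

$$P(W>n)\le\frac{w_n(\delta)}n+\sum_{j:\,m_j>n}\frac{w_{m_j}(\delta)}{m_j}\le\frac{cw_n^*}n. \tag{2.5}$$

Hence $sP(W>s)\to0$ as $s\to\infty$. In particular,

$$\max_{i\le n}W(X_i)=o_{\Pr}(n),\qquad n^{-1}P[W^2I(W\le n)]\to0. \tag{2.6}$$

*Case* (i). Let $\Phi=WI(W\le n)$. If $\theta\in A_j$ and $u_\theta^->m_j$, then $W\ge u_\theta^-$. So

$$v_\theta I(W\le n)=(u_\theta^-\wedge\Phi-m_j\wedge\Phi)^+.$$

The classes $\{u_\theta^-\wedge\Phi\}$ and $\{s\wedge\Phi:s\ge0\}$ are VC subgraph classes with indices bounded independently of $\Phi$. Hence $\{v_\theta I(W\le n)\}$ is polynomial for $\Phi$, uniformly in $n$. By (F2) and (2.6), its centered empirical means tend to zero uniformly, in probability. Its expectations on $A_j$ are at most $\epsilon_j$. With probability tending to one, $W(X_i)\le n$ for all $i\le n$. The claim follows.

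*Case* (ii). For $K>1$, we have $\rho_j\le Km_jP(\xi_j>m_j)+c(\log K)^{-\gamma}$. So (U) holds by Lemma 4(a). Write $\zeta_j=\zeta_j'+\zeta_j''$, where $\zeta_j'=\zeta_jI(\zeta_j\le(nm_j)^{1/2})$. The variable $P_n\zeta_j'$ has mean at most $\rho_j$ and variance at most $\rho_j(m_j/n)^{1/2}$. For large $j_1$, (2.3) gives

$${\sum}'\Pr\{P_n\zeta_j'>\eta\}\le c\eta^{-2}\sup_{j\ge j_1}\rho_j.$$

Next, $P\zeta_j''\le\min\{\rho_j,\ c(1+\log(n/m_j))^{-\gamma}\}$. Let $p=1+2/\gamma$ and $b=n\eta/p$. By (F3) and (2.3),

$${\sum}'\Pr\{P_n(\zeta_j''\wedge b)>\eta\}\le{\sum}'(eP\zeta_j''/\eta)^p\le c\eta^{-p}\sup_{j\ge j_1}\rho_j.$$

By (2.6), with probability tending to one the truncation at $b$ changes no $\zeta_j''(X_i)$. Since $v_\theta\le\zeta_j$ on $A_j$, the claim follows.

*Case of Theorem* 2(a). Let $b=n/\log\log n$. Then $\zeta_j\le\zeta_j\wedge b+WI(W>b)$. Take $j_1$ so large that $\rho_j\le\eta e^{-1-2/\eta}$ for $j\ge j_1$. By (F3),

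$$\Pr\{P_n(\zeta_j\wedge b)>\eta\}\le(\log n)^{-2},$$

and there are only $O(\log n)$ shells. By (2.5),

$$P[WI(b<W\le n)]\le bP(W>b)+\int_b^nP(W>s)\,ds\le cw^*_{\lfloor b\rfloor}(1+\log\log\log n)\to0.$$

Together with (2.6), this gives $P_n[WI(W>b)]\xrightarrow{\Pr}0$, and the claim follows.

*Case of Theorem* 2(b). Put

$$p_{n,j}=nP[1\wedge(\zeta_j/n)^2],\qquad s_n=\sum_{j\ge j_0:\,m_j\le n}p_{n,j}.$$

If $\rho_j\le\eta/2$, truncation at $n$ and Chebyshev's inequality give $\Pr\{P_n\zeta_j>\eta\}\le(1+4\eta^{-2})p_{n,j}$. So $P_nv_\theta$ is negligible along any subsequence on which $s_n\to0$.

We now sum over the sample size, as in Spitzer's (1956) form of the law of large numbers. Since $\sum_{n\ge1}1\wedge(z/n)^2\le2z$ for $z\ge0$,

$$\sum_{n\le N}\frac{s_n}n\le2\sum_{j_0\le j\le\log_2a_N}\rho_j=o(\log N).$$

Thus each set $\{n:s_n>1/k\}$ has logarithmic density zero. A diagonal argument gives a set $\mathcal N$ of logarithmic density zero outside which $s_n\to0$.

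*Case of Theorem* 2(c). We have $\rho_j\le Km_jP(\xi_j>m_j)+\int_K^\infty T$, so (U) holds. It remains to show that $s_n\to0$.

Let $\Sigma(s)=s\sum_{j\ge j_0}P(\zeta_j>s)$, which is locally bounded, and fix $K\ge2$. By (2.3), the terms with $m_j\ge s/K$ contribute at most

$$cK\sup_{j:\,m_j\ge s/K}m_jP(\xi_j>m_j),$$

which tends to zero as $s\to\infty$. By the geometric growth of $m_j$, the other terms contribute at most

$$\sum_{j:\,m_j<s/K}\frac s{m_j}T\Big(\frac s{m_j}\Big)\le2\sum_{j:\,m_j<s/K}\int_{s/(2m_j)}^{s/m_j}T\le c\int_{K/2}^\infty T.$$

Hence $\Sigma(s)\to0$, and $s_n\le2n^{-1}\int_0^n\Sigma(s)\,ds\to0$. ∎

*Proof of Theorems* 1 *and* 2. We have

$$P_ng_\theta=Pg_\theta+a_n^{-1}\theta'Z_n+|\theta|^2(P_n-P)u_\theta. \tag{2.7}$$

By (A.2) and (A.4), uniformly for $t$ in bounded sets,

$$a_n^2P_ng_{t/a_n}=t'Vt+t'Z_n+o_{\Pr}(1). \tag{2.8}$$

*Sufficiency.* In each case, Lemmas 4 and 5 show that $-(P_n-P)u_\theta$ is negligible; for Theorem 2(b), we take $n\notin\mathcal N$. Let $\kappa$ be the least eigenvalue of $V$. By consistency and (2.7), with probability tending to one, either $|\hat\theta_n|<2a_n^{-1}$ or

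$$P_ng_{\hat\theta_n}\ge2^{-1}\kappa|\hat\theta_n|^2-a_n^{-1}|\hat\theta_n||Z_n|.$$

Since $P_ng_{\hat\theta_n}\le o_{\Pr}(a_n^{-2})$, the sequence $\hat t_n=a_n\hat\theta_n$ is tight. Apply (2.8) at $\hat t_n$ and at $t_n^*=-2^{-1}V^{-1}Z_n$. By (A.1), $(\hat t_n-t_n^*)'V(\hat t_n-t_n^*)\le o_{\Pr}(1)$, which is (1.1).

*Necessity.* Suppose that $a_n\hat\theta_n=O_{\Pr}(1)$. By (A.1) and (2.8), $a_n^2\inf_\Theta P_ng_\theta=O_{\Pr}(1)$. Fix $\delta$ as in Lemma 4(b), such that $|Pg_\theta|\le c_1|\theta|^2$ for $|\theta|\le\delta$. Fix an integer $\Lambda\ge c_1+7$. For $K\ge2$, let

$$B_{n,K}=\{x:u_\theta(x)<-\Lambda n\text{ for some }Ka_n^{-1}\le|\theta|\le\delta\}.$$

For these $\theta$ and large $n$, $|Pu_\theta|\le c_1+a_n|P\phi|\le n$. Apply Lemma 3 to $\{u_\theta/n\}$, with $b=1$ and $s=\Lambda-1$. If $(P_n-P)u_\theta<5-\Lambda$ and $|Z_n|\le K$, then (2.7) gives $P_ng_\theta\le-|\theta|^2\le-K^2a_n^{-2}$. Therefore

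$$\min(nP(B_{n,K}),1)\le7\Pr\{|Z_n|>K\}+7\Pr\{a_n^2\inf_\Theta P_ng_\theta\le-K^2\},$$

and so $\lim_{K\to\infty}\limsup_nnP(B_{n,K})=0$.

Finally, let $n=\lfloor N/\Lambda\rfloor$. By (2.1), $a_N\le c_2a_n$. The event in the definition of $w_N(\delta)$ is contained in $B_{n,K}\cup\{F_{N,c_2K}>1\}$. By (A.7),

$$\limsup_Nw_N(\delta)\le\Lambda\limsup_nnP(B_{n,K}).$$

Letting $K\to\infty$ gives (W). ∎

The sufficient conditions extend to estimating equations. Let $h_\theta:S\to\mathbb R^d$ be integrable. For each coordinate $k$ and each sign, take $r_\theta=\pm(h_\theta^{(k)}-h_0^{(k)})$, $u_\theta=r_\theta/|\theta|$ and $f_{n,t}=n^{-1}a_nr_{t/a_n}$. In (W), replace $|\theta|^2$ by $|\theta|$.

**THEOREM 6.** *Suppose that $\hat\theta_n\xrightarrow{\Pr}0$, $a_nP_nh_{\hat\theta_n}\xrightarrow{\Pr}0$, $a_nP_nh_0=O_{\Pr}(1)$, and $Ph_\theta=\Gamma\theta+o(|\theta|)$ with $\Gamma$ nonsingular. Suppose that each of the $2d$ families above satisfies* (A.4), (A.9) *and one of the four conditions in the first assertion of Lemma* 5. *Then*

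$$a_n\hat\theta_n+\Gamma^{-1}a_nP_nh_0\xrightarrow{\Pr}0.$$

*Proof.* Lemmas 4 and 5 remain valid, with $|t|^{-1}$ in (2.4). Using both signs, consistency and (A.4), we get $(P_n-P)(h_{\hat\theta_n}-h_0)=o_{\Pr}(|\hat\theta_n|+a_n^{-1})$. Hence $\Gamma\hat\theta_n+P_nh_0=o_{\Pr}(|\hat\theta_n|+a_n^{-1})$. This gives first $a_n\hat\theta_n=O_{\Pr}(1)$, and then the claim. ∎

## 3. KERNELS FORMING A VC SUBGRAPH CLASS

We use the following special case of Theorem 19.28 in van der Vaart (1998).

(F4) Let $\mathcal H_n$ be classes indexed by a fixed ball, with envelopes $\Phi_n$. Suppose that $P\Phi_n^2=O(1)$, that $P[\Phi_n^2I(\Phi_n>\eta n^{1/2})]\to0$ for all $\eta>0$, and that $\sup_{\mathcal H_n}Ph^2\to0$. Suppose also either that $\mathcal H_n$ is polynomial for $\Phi_n$, uniformly in $n$, or that $\int_0^{\delta_n}(\log N_{[\,]}(\varepsilon,\mathcal H_n,L_2(P)))^{1/2}d\varepsilon\to0$ whenever $\delta_n\downarrow0$. Then $\sup_{\mathcal H_n}n^{1/2}|(P_n-P)h|\xrightarrow{\Pr}0$.

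**THEOREM 7.** *Assume* (A.1)–(A.3), (A.7), (A.9) *and*

(A.6) *For some $\delta_0>0$, either $\{g_\theta:|\theta|\le\delta_0\}$ or $\{r_\theta:|\theta|\le\delta_0\}$ is a VC subgraph class.*

(E) *$nP(F_{n,M}^2\wedge1)=O(1)$ for all $M$.*

*Then* (A.4) *holds, so Theorems* 1 *and* 2 *apply. In particular, if $\{sr_\theta:s>0,\ |\theta|\le\delta_0\}$ is a VC subgraph class, then* (1.1) *holds if and only if* (W) *holds.*

The last VC condition holds whenever $r_\theta(x)$ is semialgebraic in $(x,\theta)$. Indeed, the subgraphs are then given by a fixed Boolean combination of polynomial inequalities of bounded degree.

*Proof.* First, (A.3) implies

$$nP(|n^{-1}a_n\phi|^2\wedge1)=O(1). \tag{3.1}$$

To see this, let $\varphi_n$ be the characteristic function of a coordinate of $n^{-1}a_n\phi(X)$. By tightness, $|\varphi_n|^{2n}\ge1/2$ on a fixed interval about zero, and there $n(1-|\varphi_n|^2)\le\log2$. Integrating over this interval gives (3.1) with $\phi(X_1)-\phi(X_2)$ in place of $\phi$. Now restrict $\phi(X_2)$ to a bounded set of positive probability, and use $a_n^2=O(n)$.

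Fix $M$. Put $F_n=F_{n,M}$ and $\bar F_n=F_n+Mn^{-1}a_n|\phi|$. By (E) and (3.1), $nP(\bar F_n^2\wedge1)=O(1)$. For fixed $b,\eta>0$,

$$nP[(F_n\wedge1)I(\bar F_n>b)]\le\eta\,nP(\bar F_n>b)+nP(F_n>\eta).$$

By (A.7), the left side tends to zero for each $b$. It therefore does so along some sequence $b_n\to0$.

We have $f_{n,t}=n^{-1}a_n^2g_{t/a_n}-n^{-1}a_nt'\phi$, and both terms are bounded by $\bar F_n$. So, by (A.6), the classes

$$\{n^{1/2}f_{n,t}I(\bar F_n\le b_n):|t|\le M\}$$

are polynomial for $n^{1/2}\bar F_nI(\bar F_n\le b_n)$, uniformly in $n$. By (A.9), (F4) applies to them.

It remains to treat $f_{n,t}I(\bar F_n>b_n)$. With probability tending to one, $F_n(X_i)\le1$ for all $i\le n$. On this event,

$$|n(P_n-P)[f_{n,t}I(\bar F_n>b_n)]|\le n(P_n+P)[(F_n\wedge1)I(\bar F_n>b_n)]+nP\psi(f_{n,t}).$$

The first term tends to zero in mean, and the second tends to zero uniformly in $t$. This proves (A.4). ∎

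Theorem 4 of Arcones (2000) assumes (A.1)–(A.3), (A.6) for $g_\theta$, (A.7), (A.9) and the following condition on $G_\delta=\sup_{|\theta|\le\delta}|g_\theta|$.

(A.8) For some $q>0$, $P\psi(G_\delta/K)\le c\delta^2K^{-1-q}$ for all small $\delta$ and all large $K$.

The next proposition shows that, whenever the limit is not zero, that theorem is a normal case of Theorem 7. Of (2.1), it uses only $a_n\to\infty$ and $a_n^2=O(n)$.

**PROPOSITION 8.** *Assume* (A.8) *and* (A.9), *and suppose that $Z_n$ converges in distribution to a law other than the point mass at zero. Then $P|\phi|^2<\infty$, the limit is normal, and $a_nn^{-1/2}$ has a positive limit. For $a_n=n^{1/2}$, conditions* (E) *and* (2.2) *hold, with $T(t)=ct^{-1-\min(q,1)}$.*

*Proof.* Suppose that $\kappa_n=n/a_n^2\to\infty$ along a subsequence. Then $nP\psi(G_{1/a_n}/\kappa_n)\le c\kappa_n^{-q}\to0$. For a unit vector $t$,

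$$n^{-1}a_nt'\phi=\kappa_n^{-1}g_{t/a_n}-f_{n,t}.$$

So (A.9) and (1.2) give $Z_n\xrightarrow{\Pr}0$ along the subsequence, a contradiction. Thus $\kappa_n$ is bounded, and (3.1) gives $P|\phi|^2<\infty$. The central limit theorem then identifies the limit and shows that $\kappa_n$ converges.

For $a_n=n^{1/2}$, we have $F_{n,M}\le G_{Mn^{-1/2}}+Mn^{-1/2}|\phi|$. Now (E) and (2.2) follow from (A.8), Markov's inequality and (2.4). ∎

The uniformity in (A.9) cannot be omitted, even under (A.8). Let $d=1$, $a_n=n^{1/2}$, and let $\phi$ be a random sign. Let $D$ be a countable dense subset of $[-1,1]\setminus\{0\}$ in which no two distinct points have squares with a rational ratio. Take

$$g_\theta=\theta^2+\theta\phi\,(1+I_D(\theta)).$$

For each $t$, $tn^{-1/2}\in D$ for at most one $n$, so (A.9) holds for each fixed $t$. Conditions (A.2), (A.3) and (A.6)–(A.8) also hold. But the estimators in (A.1) equal $-P_n\phi+o_{\Pr}(n^{-1/2})$, whereas (1.1) would give $-P_n\phi/2$.

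## 4. KERNELS SATISFYING A BRACKETING CONDITION

Let $N_{n,M}(\varepsilon)$ be the least number of brackets $[l,l']$ with $nP((l'-l)^2\wedge1)\le\varepsilon^2$ that cover $\{f_{n,t}:|t|\le M\}$.

**THEOREM 9.** *Assume* (A.1)–(A.3), (A.7), (A.9) *and, for all $M$,*

$$\lim_{\sigma\to0}\limsup_{n\to\infty}\int_0^\sigma(\log N_{n,M}(\varepsilon))^{1/2}d\varepsilon=0. \tag{4.1}$$

*Then* (A.4) *holds, so Theorems* 1 *and* 2 *apply.*

*Proof.* Let $\tau(y)=\max(-1,\min(y,1))$ and $\mathcal H_n=\{n^{1/2}\tau(f_{n,t}):|t|\le M\}$. The brackets $[n^{1/2}\tau(l),n^{1/2}\tau(l')]$ cover $\mathcal H_n$ and have $L_2$ size at most $2\varepsilon$. By (A.9), $\sup_{\mathcal H_n}Ph^2\to0$.

For fixed $\varepsilon$, (4.1) bounds the number of brackets for large $n$. So the envelope $n^{1/2}(F_{n,M}\wedge1)$ is bounded in $L_2$. It satisfies the Lindeberg condition by (A.7). Hence (F4) applies.

With probability tending to one, $\tau$ changes no $f_{n,t}(X_i)$. Also, $nP|f_{n,t}-\tau(f_{n,t})|\le nP\psi(f_{n,t})\to0$ uniformly in $t$. This gives (A.4). ∎

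The brackets here are needed only on balls of radius $Ma_n^{-1}$, and they need not be integrable. Theorem 8 of Arcones (2000) requires polynomially many brackets, measured with $\psi$, on balls of every radius $\lambda a_n^{-1}$ with $1\le\lambda\le\delta_0a_n$. It also requires their sizes to grow at most like $\lambda^q$, for some $q<2$.

## 5. SHARPNESS OF THE CONDITIONS

**THEOREM 10.** *Let $1<\alpha\le2$, $a_n=n^{1-1/\alpha}$ and $\Theta=[-1,1]$. There is a kernel, infinitely differentiable in $\theta$, that satisfies* (U) *and all of* (A.1)–(A.3), (A.6), (A.7), (A.9) *and* (E), *with $\hat\theta_n$ an exact minimizer, and for which $Z_n$ has a nondegenerate symmetric $\alpha$-stable limit, but*

$$a_n|\hat\theta_n|\xrightarrow{\Pr}\infty\quad\text{along a subsequence}.$$

*It can be chosen to have either one of the following properties:*

(a) (2.2) *holds for a prescribed positive nonincreasing $T$ with $\int_1^\infty T=\infty$.*

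(b) *$w_n(1)=O(1/\log\log\log n)$.*

Thus the integral test in Theorem 2(c) is exact, and $o$ cannot be replaced by $O$ in Theorem 2(a). The exceptional set in Theorem 2(b) cannot be removed. Moreover, (A.6) cannot replace (i) in Theorem 1(b).

*Proof.* We construct below variables $z_j\ge0$ with $Pz_j\le1/2$ and $Pz_j\to0$. At each point only finitely many are nonzero, and all vanish on an event $E_0$ of probability $1/2$. Let $Y$ be symmetric $\alpha$-stable and independent of $E_0$ and the $z_j$. Let $\chi$ be a smooth function with values in $[0,1]$, vanishing on $(-\infty,1]$, with $\chi(3/2)=1$. Define

$$g_\theta=(2\theta^2+\theta Y)I_{E_0}-\lambda_\theta,\qquad\lambda_\theta=\sum_j4^{-j}z_j\chi(2^j\theta),\qquad\phi=YI_{E_0}.$$

Then $Z_n$ has the required limit, and

$$0\le\lambda_\theta\le\sum_{j:\,2^{-j}<|\theta|}4^{-j}z_j\le\tfrac43\theta^2\sup_jz_j. \tag{5.1}$$

The middle bound gives $P\sup_{|\theta|\le\delta}\lambda_\theta=o(\delta^2)$. So (A.2) holds with $V=1$, and $nP\psi(F_{n,M})\to0$. The latter gives (A.7), (A.9), (E) and (U).

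The same bound gives $Pg_\theta\ge\theta^2/3$. The kernel is continuous in $\theta$ and has an integrable envelope. So the uniform law of large numbers gives (A.1).

On $E_0$, the $g_\theta$ lie in a two-dimensional space. Off $E_0$, they will be multiples of functions with disjoint supports in case (a), and monotone in $\theta$ in case (b). Hence (A.6) holds, and so does (2.8).

Suppose that

$$P_nz_j\ge6\quad\text{for some $j$ with }2^j\le a_n/K. \tag{5.2}$$

If also $|Z_n|\le K/3$, then at $\theta=\frac32 2^{-j}$,

$$P_ng_\theta\le4^{-j}\big(\tfrac92+\tfrac12-6\big)\le-K^2a_n^{-2}.$$

By (2.8), it is therefore enough to find $N_k\to\infty$ such that (5.2), with $n=N_k$ and $K=2^k$, has probability tending to one. Let $\nu=\alpha/(\alpha-1)$, so that $m_j=\lceil2^{\nu j}\rceil$. Any $z_j$ not defined below is zero.

(a) Take $\chi$ supported in $[1,2]$, so that $\xi_j\le z_j$. Put

$$\pi_{k,i}=\min\{1/(12k),\ 2^{\nu i-1}T(12\cdot2^{\nu i})\}.$$

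By the condensation test, there is $k'\ge k$ with $\sum_{i=k}^{k'}\pi_{k,i}\ge k$. Starting from $J_0=0$, choose $J_k>J_{k-1}+k'$ so that $N_k:=m_{J_k}\ge2^{k+1}k'$.

For $k\le i\le k'$ and $j=J_k-i$, let $z_j=6N_k$ on an event of probability $\pi_{k,i}/N_k$, and $z_j=0$ elsewhere. These probabilities sum to at most $1/2$. So we may take all the events disjoint from each other and from $E_0$. We have $Pz_j\le1/(2k)$.

Since $2^{\nu i-1}\le N_k/m_j\le2^{\nu i+1}$, the left side of (2.2) vanishes for $t\ge12\cdot2^{\nu i}$. For smaller $t$, it is at most $2^{1-\nu i}\pi_{k,i}\le T(t)$. Finally, a sample of size $N_k$ meets one of the events of stage $k$ with probability at least $1-e^{-k}$, and then (5.2) holds.

(b) Take $\chi$ nondecreasing. For $k\ge6$, let $J_k=2^{4^k}$ and $N_k=m_{3J_k}$. Let $H_k$ take the value $12N_k/(k2^l)$ with probability $2^l/N_k$, for $l=1,\dots,k$, and the value zero otherwise. Choose the supports of the $H_k$ disjoint from each other and from $E_0$.

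For $J_k\le j<2J_k$, put $z_j=e_jH_k$. Here the $e_j$ are Bernoulli variables with mean $1/(24k)$, independent of each other and of everything else. Then $Pz_j=1/(2k)$.

The variable $P_{N_k}H_k$ has mean $12$ and variance at most $144/k^2$. The number of sample points with $H_k\ne0$ is binomial, with mean at most $2^{k+1}$. So, with probability tending to one, $P_{N_k}H_k\ge6$ and there are at most $2^{k+2}$ such points.

Condition on such values of $H_k$ in the sample. For each $j$ of stage $k$, independently, $e_j=1$ at all of these points with probability at least $(24k)^{-2^{k+2}}$. Since $J_k(24k)^{-2^{k+2}}\to\infty$, this occurs for some $j$ with probability tending to one. This gives (5.2).

It remains to bound $w_n(1)$. We have $H_k\le N_k$ and $sP(H_k>s)\le24/k$ for all $s>0$. So, for $N_{k-1}\le s<N_k$,

$$sP(\sup_jz_j>s)\le\frac{24}k+N_k\sum_{i>k}\frac{2^{i+1}}{N_i}\le\frac ck.$$

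Since $\log\log\log N_k\le ck$, property (b) follows from (5.1). ∎

## 6. SOME APPLICATIONS

Many kernels are smooth except at kinks whose position depends on the observation. In the next theorem, $B$ bounds the change of slope and $D$ is the distance from the true parameter to the nearest kink. The hypotheses on the remainder are first moment conditions.

**THEOREM 11.** *Assume* (A.1)–(A.3), *and let $r_\theta(x)$ be semialgebraic in $(x,\theta)$. Suppose that there are nonnegative functions $L,B,D$ with $PL<\infty$ such that*

$$|r_\theta|\le|\theta|^2L+|\theta|B\,I(D\le|\theta|),\qquad|\theta|\le\delta_0.$$

*Suppose also that $P(B>s,\,D\le\delta)\le\delta Q(s)$ for all $s,\delta>0$, where $Q$ is nonincreasing and integrable on $(0,\infty)$. Then* (1.1) *holds.*

*Proof.* We apply Theorem 7. Let $b_n=n/a_n\to\infty$. Then

$$F_{n,M}\le M^2L/n+Mb_n^{-1}B\,I(D\le M/a_n).$$

By dominated convergence, $nP\psi(L/n)\to0$ and

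$$nP[\psi(B/b_n)I(D\le M/a_n)]\le2M\int_0^\infty\min(s/b_n,1)Q(s)\,ds\to0.$$

So $nP\psi(F_{n,M})\to0$, which gives (A.7), (A.9) and (E). Splitting according to $2^k\le a_n|\theta|<2^{k+1}$,

$$\begin{aligned}w_n(\delta_0)&\le nP(L>n/2)+\sum_{k\ge0}nP(B>2^{k-1}b_n,\ D\le2^{k+1}/a_n)\\&\le nP(L>n/2)+8\int_{b_n/4}^\infty Q(s)\,ds\to0.\qquad ∎\end{aligned}$$

As an example, consider the censored median regression of Powell (1984), with weights $\omega\ge0$. Let $y=(z'\beta_0+e)^+$, with $z\ne0$, and

$$g_\theta=\omega\big(|y-(z'(\beta_0+\theta))^+|-|y-(z'\beta_0)^+|\big),\qquad\phi=-\omega z\,\mathrm{sign}(e)\,I(z'\beta_0>0).$$

This kernel is neither convex nor differentiable. It is semialgebraic and has Lipschitz constant $\omega|z|$. It equals $\theta'\phi$ for $|\theta|<D:=\min(|e|,|z'\beta_0|)/|z|$. So we may take $L=0$ and $B=2\omega|z|$.

Assume (A.1), (A.2), $E[\omega|z|]<\infty$ and $\Pr\{D\le\delta\mid B\}\le c\delta$. Then the last hypothesis of Theorem 11 holds with $Q(s)=cP(B>s)$. Hence, if $Z_n$ converges to a nondegenerate stable vector $Z$ of index $1<\alpha\le2$, the estimator $\hat\beta_n=\beta_0+\hat\theta_n$ satisfies

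$$a_n(\hat\beta_n-\beta_0)\xrightarrow{d}-2^{-1}V^{-1}Z.$$
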